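\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}
\title{The Sharp Error of the Proximal Recursion for the Wonham Filter, Uniformly in Time and Small Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Halder and Georgiou obtained the Wonham filter as the limit of an entropic proximal recursion, at a fixed time and noise level and without a rate. We determine how the error depends jointly on the step $\lambda$ and the noise level $\sigma$. For every finite Markov chain with an injective sensor, and for $\sigma$ bounded above, the mean total variation error is at most of order $\lambda+\min\{\lambda,\sigma^2\}\log(e+\sigma^{-2})$ over the infinite horizon. No ergodicity or reversibility is needed. For chains without absorbing states we prove a matching lower bound in small noise. Thus the recursion converges uniformly in the noise level, at the exact rate $\lambda\log(1/\lambda)$, although the filtering equation becomes arbitrarily stiff. No algorithm using the same samples has a better uniform rate. Without injectivity, uniform convergence can fail.
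\end{abstract}

\section{Introduction}
Let $X(t)$ be a continuous time Markov chain on $\{1,\dots,m\}$, $m\ge2$, with rate matrix $Q$ and initial law $\pi_0$. It is observed through
\begin{equation}
\dd Z(t)=h_{X(t)}\dd t+\sigma_V(t)\dd V(t),\qquad Z(0)=0,
\end{equation}
where $h_1,\dots,h_m$ are distinct real numbers, $\sigma_V>0$ is deterministic, and $V$ is a Wiener process independent of $X$. Let $\mathcal F_t$ be the history of $Z$ up to time $t$. The row vector of posterior probabilities $\pi_i^+(t)=\Prob(X(t)=i\mid\mathcal F_t)$ solves Wonham's equation \cite{Wonham}
\begin{equation}\label{wonham}
\dd\pi^+=\pi^+Q\dd t+\sigma_V^{-2}\,\pi^+(H-\widehat hI)(\dd Z-\widehat h\dd t),
\end{equation}
with $H=\mathrm{diag}(h_1,\dots,h_m)$ and $\widehat h=\sum_ih_i\pi_i^+$.

Following the variational descriptions of filters in \cite{LMMR,HG17}, Halder and Georgiou \cite[Theorem 2]{HG} identified \eqref{wonham} as the limit of a proximal recursion whose step $\lambda$ tends to zero. Their argument is a formal first order expansion, and it gives no error estimate. The purpose of the present paper is to find the size of the error. The difficult case is that of an accurate sensor. At noise level $\sigma$, the filter moves on the time scale $\sigma^2$, so one might expect the recursion to need $\lambda\ll\sigma^2$. We show that no relation between $\lambda$ and $\sigma$ is needed, and that uniformity in $\sigma$ costs exactly one logarithm.

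The recursion is a splitting scheme. Such discretizations have a classical theory, including first order convergence, when the horizon and the noise level are fixed \cite{Clark,Picard,LeGland,JKL}. Infinite horizon bounds for approximate Wonham filters were proved in \cite{CvH,CF}, under the assumption that all off-diagonal rates are positive. For small noise, the estimation error of the exact filter is known to be of order $\sigma^2\log\sigma^{-2}$ \cite{Wonham,KZ,Golubev}, and its paths develop spikes \cite{BCNP}. We are not aware of an earlier discretization rate for \eqref{wonham} that is uniform as $\sigma\downarrow0$, or of a lower bound in this regime. Three ideas in our proofs are borrowed. Summing local errors against a forgetting estimate is standard in filter robustness; see \cite{CvH}. Our forgetting estimate adapts the martingale and exterior product argument of \cite{BFPP} for quantum trajectories, using observability in the sense of \cite{vH}. Obtaining lower bounds from the unobserved Brownian bridges goes back to \cite{CC}.

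Section \ref{sec:idea} recalls the recursion and explains where the logarithm comes from. Upper bounds are stated in Section \ref{sec:upper} and lower bounds in Section \ref{sec:lower}. Section \ref{sec:example} shows the role of injectivity, and Section \ref{sec:concl} concludes. The proofs of the theorems are in the Appendix.

\subsubsection*{Notations}
We write $|x|$ for the $\ell^1$ norm of a row vector, $\nu(x)=x/|x|$ for its normalization, $e_i$ for the unit row vectors, and $\one$ for the column of ones. The symbol $\odot$ is the entrywise product, $\Delta^{m-1}$ is the probability simplex, and $\mathcal N(a,v)$ is the normal law with mean $a$ and variance $v$. Positive constants $c,C$ may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

\section{Main Idea}\label{sec:idea}
Put $q=\max_i|Q_{ii}|$ and take a step $\lambda>0$ with $q\lambda\le1$. Let $t_k=k\lambda$ and $Y_k=(Z(t_k)-Z(t_{k-1}))/\lambda$. Starting from $p_0^+=\pi_0$, the recursion of \cite{HG} is\footnote{The factor $\lambda$ in the data term is as in \cite[Appendix A]{HG}.}
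\begin{equation}\label{prox}
p_k^-=p_{k-1}^+P,\qquad
p_k^+=\underset{p\in\Delta^{m-1}}{\arg\min}\Big\{D_{\rm KL}(p\parallel p_k^-)+\frac{\lambda}{2\sigma_V(t_{k-1})^2}\sum_ip_i(Y_k-h_i)^2\Big\}.
\end{equation}
We allow any of the stochastic matrices
\[
P=I+\lambda Q,\qquad P=(I-\lambda Q)^{-1},\qquad P=e^{\lambda Q}.
\]
The first is used in \cite[Theorem 2]{HG}. The second is the proximal prior step found for reversible chains in \cite[Theorem 3]{HG}. The minimizer in \eqref{prox} is
\begin{equation}\label{bayes}
p_k^+=\nu(p_k^-\odot g_k),\qquad g_k(i)=\exp\Big(-\frac{\lambda(Y_k-h_i)^2}{2\sigma_V(t_{k-1})^2}\Big).
\end{equation}

The following picture guides the proofs. Suppose $\sigma_V\equiv\sigma$. The recursion is exact when $Q=0$, so all of its error is due to jumps. After a jump, the odds of the new state start near $q\sigma^2$, and they need a time of order $\sigma^2\log(1/(q\sigma^2))$ to reach one. If $\lambda\le\sigma^2$, the samples determine these odds only up to a relative error of order $\lambda/\sigma^2$. The product of the jump rate, the duration and the relative error is $q\lambda\log(1/(q\sigma^2))$. If $\lambda\ge\sigma^2$, expansions in $\lambda/\sigma^2$ are unavailable. We then show that the recursion and the filter are close because both concentrate on the true state.

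\section{Upper Bounds for the Proximal Recursion}\label{sec:upper}
We assume that $\log\sigma_V$ is $\kappa$-Lipschitz, and that for some $\sigma>0$ and $K\ge1$,
\begin{equation}\label{ass}
\sigma\le\sigma_V(t)\le K\sigma\quad(t\ge0),\qquad r\sigma^2\le K,\qquad\text{where } r:=q+\kappa .
\end{equation}
The noise level $\sigma$ may be arbitrarily small. We take $r>0$, since otherwise the recursion is exact. The chain may be reducible, and $\pi_0$ is arbitrary.

\subsection{The Case of Small Steps}
We begin with steps that resolve the time scale of the filter.

\begin{theorem}\label{thm:fine}
There are $\lambda_0\in(0,1/2]$ and $C$, depending only on $h$ and $K$, such that under \eqref{ass}, for $\lambda\le\lambda_0\sigma^2$,
\[
\sup_{k\ge0}\E|p_k^+-\pi^+(t_k)|\le Cr\lambda\log\Big(e+\frac1{r\sigma^2}\Big).
\]
\end{theorem}
\begin{proof}See Appendix B.\end{proof}

\subsection{The General Case}
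Our main result removes the relation between $\lambda$ and $\sigma$.

\begin{theorem}\label{thm:main}
There is $C$, depending only on $h$ and $K$, such that under \eqref{ass}, for every step with $q\lambda\le1$,
\begin{equation}\label{main}
\sup_{k\ge0}\E|p_k^+-\pi^+(t_k)|
\le Cr\Big[\lambda+\min\{\lambda,\sigma^2\}\log\Big(e+\frac1{r\sigma^2}\Big)\Big]
\le2Cr\lambda\log\Big(e+\frac1{r\lambda}\Big).
\end{equation}
\end{theorem}
\begin{proof}See Appendix C.\end{proof}

\begin{remark}
A positive $C^1$ function $\sigma_V$ on $[0,T]$, extended by a constant, satisfies our assumptions for some $\sigma,\kappa,K$. Hence Theorem \ref{thm:main} contains \cite[Theorems 1 and 2]{HG}, with convergence of order one in the mean.
\end{remark}

\section{Lower Bounds}\label{sec:lower}
Both terms in the first bound of \eqref{main} are necessary for the recursion. The logarithmic term is necessary for every algorithm.

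\begin{theorem}\label{thm:lower}
Let $\sigma_V\equiv\sigma$, and assume as in \cite{HG} that $Q_{ii}<0$ for all $i$. There are $c,\sigma_*,\lambda_*\in(0,1)$, depending only on $Q$ and $h$, such that the following hold for all $\pi_0$, $\sigma\le\sigma_*$, $\lambda\le\lambda_*$ and $t_k\ge1$.
\begin{enumerate}
\item[(i)] Every measurable function $\widehat p$ of $Z(t_1),\dots,Z(t_k)$ satisfies
\[
\E|\widehat p-\pi^+(t_k)|\ge c\min\{\lambda,\sigma^2\}\log\sigma^{-2}.
\]
\item[(ii)] The recursion satisfies
\[
\E|p_k^+-\pi^+(t_k)|\ge c\big[\lambda+\min\{\lambda,\sigma^2\}\log\sigma^{-2}\big].
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix D.\end{proof}

\begin{corollary}
In the setting of Theorem \ref{thm:lower}, for all small $\lambda$ and uniformly in $t_k\ge1$,
\[
\sup_{0<\sigma\le\sigma_*}\E|p_k^+-\pi^+(t_k)|\;\asymp\;\sup_{0<\sigma\le\sigma_*}\inf_{\widehat p}\E|\widehat p-\pi^+(t_k)|\;\asymp\;\lambda\log(1/\lambda).
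\]
\end{corollary}
\begin{proof}Use \eqref{main}, and Theorem \ref{thm:lower}(i) with $\sigma^2=\lambda$.\end{proof}

\section{An Example}\label{sec:example}
Injectivity of $h$ cannot be dropped from Theorem \ref{thm:main}. Take $m=4$, $h=(0,1,2,2)$, $\pi_0=e_1$ and $\sigma_V\equiv\sigma$. Let $Q_{12}=Q_{13}=Q_{24}=1$, and let the other off-diagonal rates vanish. Fix $k\ge3$ and $\lambda=1/k$.

Let $\mathcal A_k$ be the event that $X$ jumps from $1$ to $3$ during the middle third of one of the first $k-1$ steps. On $\mathcal A_k$, as $\sigma\downarrow0$, the vector $(Y_1,\dots,Y_k)$ tends to $(0,\dots,0,y,2,\dots,2)$ with $y\in[2/3,4/3]$. By \eqref{bayes}, $p_k^+$ is the final marginal of a measure on paths $(y_0,\dots,y_k)$. This measure concentrates on the paths of positive $P$-probability that minimize $\sum_l(Y_l-h_{y_l})^2$. In the limit the only minimizer is $(1,\dots,1,2,4,\dots,4)$. Thus $p_k^+(3)\to0$ on $\mathcal A_k$, although $X(1)=3$ there.

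For $\delta>0$, the event $\{p_k^+(3)\le\delta\}$ belongs to $\mathcal F_1$, so
\[
\E|p_k^+-\pi^+(1)|\ge\Prob\big(X(1)=3,\ p_k^+(3)\le\delta\big)-\delta .
\]
Consequently $\liminf_{\sigma\downarrow0}\E|p_k^+-\pi^+(1)|\ge\Prob(\mathcal A_k)$. The right side tends to $(1-e^{-2})/6$ as $\lambda\downarrow0$, so the convergence is not uniform in $\sigma$.

\section{Conclusions}\label{sec:concl}
With an injective sensor, the proximal recursion approximates the Wonham filter for all time, and its step can be chosen without knowing how small the noise is. We have found the order of its error in every small noise regime, and its worst case rate $\lambda\log(1/\lambda)$ is the best that the samples allow. Our constants rest on a compactness argument and are not explicit. We do not claim uniformity as $r\sigma^2\to\infty$.

\section*{Appendix}
\setcounter{subsection}{0}
\subsection{Preliminaries}
Replace $X(t)$ by $X(\sigma^2t)$ and $Z(t)$ by $\sigma^{-2}Z(\sigma^2t)$. This turns $(Q,\kappa,r,\lambda)$ into $(\sigma^2Q,\sigma^2\kappa,\sigma^2r,\lambda/\sigma^2)$, and it preserves the filter and the recursion. We work in these units throughout the Appendix. Thus $\sigma=1$, the noise coefficient $s(t)$ lies in $[1,K]$, and $r\le K$. We write $p_k=p_k^+$, $\pi=\pi^+$, $s_k=s(t_{k-1})$ and $L=\log(e+1/r)$.

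Let $\Prob_0$ be the law under which $B=\int s^{-1}\dd Z$ is a Wiener process. Define $M_{u,t}$ by
\[
\dd M_{u,t}=M_{u,t}Q\dd t+s(t)^{-1}M_{u,t}H\dd B(t),\qquad M_{u,u}=I .
\]
We use the Kallianpur--Striebel and Zakai formulas \cite[Ch.~3]{BC} in the following form. The entry $M_{u,t}(i,j)$ is the average of
\begin{equation}\label{KS}
1_{\{X(t)=j\}}\exp\Big(\int_u^th_Xs^{-1}\dd B-\frac12\int_u^th_X^2s^{-2}\dd v\Big)
\end{equation}
over paths of the chain with $X(u)=i$. Moreover $\pi(t)=\nu(\pi(u)M_{u,t})$. Given $\mathcal F_u$, the increments of $Z$ on $[u,t]$ have density $|\pi(u)M_{u,t}|$ with respect to $\Prob_0$.

Let $G_{u,t}$ be the diagonal matrix obtained in place of $M_{u,t}$ when $Q=0$. Variation of constants gives
\begin{equation}\label{duhamel}
M_{u,t}=G_{u,t}+\int_u^tM_{u,v}QG_{v,t}\dd v .
\end{equation}
Put $A_k=P\Gamma_k$, where $\Gamma_k=\exp\big(\lambda s_k^{-2}(Y_kH-H^2/2)\big)$. For grid times $u\le t$, let $A_{u,t}$ be the ordered product of the $A_k$ over the steps in $[u,t]$. Then $p_k=\nu(\pi_0A_{0,t_k})$. Matrices belonging to disjoint time intervals are independent under $\Prob_0$.

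Let $x\wedge y=(x_iy_j-x_jy_i)_{i<j}$, so that $|x\wedge y|\le|x||y|$. For nonzero nonnegative $x,y$,
\begin{equation}\label{norm}
|\nu(x)-\nu(y)|\le\frac{2|x-y|}{|x|},\qquad|\nu(x)-\nu(y)|\le\frac{2|x\wedge y|}{|x||y|}.
\end{equation}

To obtain constants that do not depend on the small entries of $Q$, we use weighted norms. A \emph{weight} is a matrix $W$ with entries in $[0,1]$ such that $W_{ii}=1$ and $W_{ij}W_{jl}\le W_{il}$. The matrices $F$ that vanish wherever $W$ does form an algebra, with the submultiplicative norm
\[
\|F\|_W=\max_i\sum_{j:\,W_{ij}>0}|F_{ij}|/W_{ij}.
\]
This norm is equivalent to the Euclidean norm of $(F_{ij}/W_{ij})$, with constants depending only on $m$. Burkholder's inequality and the usual moment bounds for linear equations therefore hold uniformly in $W$. We write $\|F\|$ when all $W_{ij}=1$.

If $\beta q\le1$, we get a weight $W^\beta$ by letting $W^\beta_{ij}$ be the largest product of the numbers $\beta Q_{ab}$, $a\ne b$, along a path from $i$ to $j$. The empty product is one. The maximum is attained on a simple path, and $\|\beta Q\|_{W^\beta}\le m$.

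\begin{lemma}\label{lem:strong}
Let $W$ be a weight and let $Q$ be any complex matrix with $\|Q\|_W\le K_1$, where $K_1\ge1$. Let $\lambda\le1/(2K_1)$ and $\alpha\ge2$, and write $\|F\|_{W,\alpha}=(\E_0\|F\|_W^\alpha)^{1/\alpha}$. For grid times $u\le t$,
\[
\|A_{u,t}\|_{W,\alpha}+\|M_{u,t}\|_{W,\alpha}\le Ce^{C(t-u)},\qquad
\|A_{u,t}-M_{u,t}\|_{W,\alpha}\le C\lambda(\|Q\|_W+\kappa)e^{C(t-u)},
\]
where $C$ depends only on $h,K,K_1,\alpha$.
\end{lemma}
\begin{proof}
Put $\omega=\|Q\|_W+\kappa$, and let $M_k,G_k$ refer to the $k$th step. Orders of magnitude are meant in every norm $\|\cdot\|_{W,\alpha}$. Within one step, $M$, $G$ and $A$ differ from $I$ by $O(\lambda^{1/2})$. Hence \eqref{duhamel} gives $M_k=(I+\lambda Q)G_k+O(\omega\lambda^{3/2})$. Both $P$ and $\E_0M_k=e^{\lambda Q}$ equal $I+\lambda Q+O(\omega\lambda^2)$. Comparing Gaussian exponents gives $\Gamma_k-G_k=O(\kappa\lambda^{3/2})$ and
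\begin{equation}\label{meanGamma}
\E_0\Gamma_k=\exp\Big(\frac{H^2}{2s_k^4}\int_{t_{k-1}}^{t_k}(s^2-s_k^2)\dd v\Big)=I+O(\kappa\lambda^2).
\end{equation}
It follows that $A_k-M_k=O(\omega\lambda^{3/2})$, $\E_0(A_k-M_k)=O(\omega\lambda^2)$ and $\E_0A_k-I=O(\lambda)$.

Let $D_k=A_{u,t_k}-M_{u,t_k}$ and $d_k=\|D_k\|_{W,\alpha}$, with $t_k-u\le1$. The increment
\[
D_k-D_{k-1}=D_{k-1}(A_k-I)+M_{u,t_{k-1}}(A_k-M_k)
\]
has norm at most $C\lambda^{1/2}(d_{k-1}+\omega\lambda)$. Its conditional mean has norm at most $C\lambda(d_{k-1}+\omega\lambda)$. The inequalities of Burkholder and Minkowski give
\[
d_n^2\le C\lambda\sum_{u\le t_k<t_n}(d_k^2+\omega^2\lambda^2),
\]
so $d_n\le C\omega\lambda$ by Gronwall's lemma. This proves both claims for $t-u\le1$. For longer intervals, split into at most $2(t-u)+1$ such pieces, telescope the products, and use independence.
\end{proof}

For a matrix $F$ with rows $F^i$, put $\psi(F)=\max_{i<j}|F^i\wedge F^j|^{1/2}$. Then $\psi(F)^2$ is the $\ell^1$ operator norm of the second exterior power of $F$. Hence $\psi$ is submultiplicative. Also $\psi(F)\le\|F\|$ and
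\begin{equation}\label{psicont}
|\psi(F)-\psi(F')|^2\le\|F-F'\|\,(\|F\|+\|F'\|).
\end{equation}

\begin{lemma}\label{lem:forget}
For rate matrices $Q$ and noise coefficients $s$ as above, $\E_0\psi(M_{u,t})\le Ce^{-c(t-u)}$, where $c,C$ depend only on $h$ and $K$.
\end{lemma}
\begin{proof}
We first show that there is $c_0=c_0(h,K)>0$ such that
\begin{equation}\label{obs}
\E_0|xM_{u,u+1}\one|\ge c_0|x|\qquad(x\in\mathbb R^m).
\end{equation}
After a shift, $u=0$, and $s$ belongs to the compact set of $K^2$-Lipschitz maps $[0,1]\to[1,K]$. The rate matrices with $q\le K$ also form a compact set, and the left side is continuous in $(x,Q,s)$. So it suffices to show that it vanishes only for $x=0$. If it vanishes, then the martingale $xM_{0,t}\one$ is zero on $[0,1]$. Whenever $xM_{0,t}f$ is identically zero for a column $f$, so is its quadratic variation, and hence so is $xM_{0,t}Hf$. Iterating and setting $t=0$ gives $xH^n\one=0$ for all $n\ge0$. Since the $h_i$ are distinct, $x=0$.

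For the rest of this proof, start the chain from the uniform law. Let $F_n$ be $M_{0,n}$ divided by the sum of its entries. This is the conditional law of $(X(0),X(n))$ given $\mathcal F_n$. Its second marginal is $\pi(n)$. Its first marginal $\rho_n$ is a martingale in the simplex, so $\sum_n(\E|\rho_{n+1}-\rho_n|)^2\le m$. We have $\rho_{n+1}(i)=F_n^iM_{n,n+1}\one/|\pi(n)M_{n,n+1}|$, and the denominator is the conditional density of the new observations. Thus \eqref{obs} yields
\[
\E\big[|\rho_{n+1}-\rho_n|\,\big|\,\mathcal F_n\big]\ge c_0\sum_i|F_n^i-\rho_n(i)\pi(n)|\ge c_0\psi(F_n)^2 .
\]
The last step uses $F^i\wedge F^j=(F^i-\rho(i)\pi)\wedge F^j+\rho(i)\pi\wedge(F^j-\rho(j)\pi)$.

By homogeneity, $\E_0\psi(M_{0,n})=m\E\psi(F_n)$. Therefore $\sum_n(\E_0\psi(M_{0,n}))^4\le m^5/c_0^2$. The same holds from any starting time. So there is $n_0=n_0(h,K)$ such that, for each $u$, some $n\in\{1,\dots,n_0\}$ satisfies $\E_0\psi(M_{u,u+n})\le1/2$. Concatenate these deterministic intervals. Use submultiplicativity and independence, and the bound $\E_0\psi(M)\le m$ on the leftover interval.
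\end{proof}

\subsection{Proof of Theorem \ref{thm:fine}}
Let $\lambda\le\lambda_0$, where $\lambda_0$ will be taken small in terms of $h$ and $K$. A \emph{block} is an interval between grid times whose length lies in $[1/2,2]$.

\emph{Step 1: relative error on a block.} Take $W=W^{1/K}$, so that $\|Q\|_W\le mK$. Let $A,M$ be the matrices of a block of length $\tau$. Both vanish wherever $W$ does. Let $U\ge1$ be the least number such that $U^{-1}M\le A\le UM$ entrywise. We claim that for every $\alpha\ge2$,
\begin{equation}\label{U}
(\E_0(U-1)^\alpha)^{1/\alpha}\le C_\alpha\lambda .
\end{equation}
Keeping one simple path in the series for $e^{-K\tau}e^{\tau(Q+KI)}$ shows that $(e^{\tau Q})_{ij}\ge cW_{ij}$. Telescoping gives $\|P^{\tau/\lambda}-e^{\tau Q}\|_W\le C\lambda$, so also $(P^{\tau/\lambda})_{ij}\ge cW_{ij}$ when $\lambda_0$ is small. Suppose $W_{ij}>0$. By \eqref{KS}, the ratio $M_{ij}/(e^{\tau Q})_{ij}$ is an average of exponentials of Gaussian variables with bounded means and variances. The same is true of $A_{ij}/(P^{\tau/\lambda})_{ij}$. By Jensen's inequality, $W_{ij}/M_{ij}$ and $W_{ij}/A_{ij}$ have bounded moments of every order. Since $|A_{ij}-M_{ij}|\le W_{ij}\|A-M\|_W$, Lemma \ref{lem:strong} and H\"older's inequality give \eqref{U}.

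\emph{Step 2: forgetting for the recursion.} Let $[u,t]$ consist of $n$ blocks, with ratios $U_1,\dots,U_n$. By Lemma \ref{lem:forget}, there is a fixed $n_1$ such that $\E_0\psi(M_{u,t})\le1/4$ when $n=n_1$. For this $n$, Lemma \ref{lem:strong}, \eqref{psicont} and \eqref{U} give
\[
\E_0[U_1\cdots U_n\psi(A_{u,t})]\le1/4+C\lambda^{1/2}\le1/2
\]
if $\lambda_0$ is small. By submultiplicativity and independence, there is $\gamma>0$ such that for all $n$,
\begin{equation}\label{Aforget}
\E_0[U_1\cdots U_n\psi(A_{u,t})]\le Ce^{-\gamma n}.
\end{equation}

\emph{Step 3: recent errors.} Fix $t=t_k$. Partition $[0,t]$ into blocks by $0=u_N<\dots<u_0=t$. If $t<1/2$, use the single interval $[0,t]$ instead. Put $f_n=\nu(\pi(u_n)A_{u_n,t})$, so that $f_0=\pi(t)$ and $f_N=p_k$. The conditional density and the first inequality in \eqref{norm} give
\[
\E|f_n-f_0|\le2\sup_{x\in\Delta^{m-1}}\E_0|x(A_{u_n,t}-M_{u_n,t})| .
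\]
The matrix difference equals $\sum_{j<n}M_{u_n,u_{j+1}}(A-M)_{u_{j+1},u_j}A_{u_j,t}$. For every real row $y$ we have $\E_0|yM_{u,v}|\le|y|$, and $\E_0|yA_{u,v}|\le e^{C\kappa\lambda(v-u)}|y|$ by \eqref{meanGamma}. Lemma \ref{lem:strong} with all weights equal to one bounds the mean norm of each middle factor by $Cr\lambda$. Hence $\E|f_n-f_0|\le Cr\lambda ne^{Crn}$. Take $n_*=\min\{N,\lceil L/\gamma\rceil\}$. Since $rL$ is bounded for $r\le K$,
\begin{equation}\label{recent}
\E|f_{n_*}-f_0|\le Cr\lambda L .
\end{equation}

\emph{Step 4: old errors.} Let $n_*\le n<N$. Write $x=\pi(u_n)$ and $A=A_{u_n,t}$, and let $U$ be the ratio of the block $[u_{n+1},u_n]$. Then $f_{n+1}=\nu(yA)$, where $y_i=w_ix_i$ and $U^{-1}\le w_i\le U$. We have $|yA|\ge|xA|/U$ and
\[
xA\wedge yA=\sum_{i<j}(w_j-w_i)\,x_ix_j\,A^i\wedge A^j .
\]
The number $x_ix_j|A^i\wedge A^j|$ is at most both $|xA|^2$ and $\psi(A)^2$, so it is at most $|xA|\psi(A)$. The second inequality in \eqref{norm} therefore gives
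\[
|f_{n+1}-f_n|\le m^2(U^2-1)\,\psi(A)/|xA| .
\]
Given $\mathcal F_{u_n}$, the density of the later observations is $|xM_{u_n,t}|\le U_1\cdots U_n|xA|$. By \eqref{Aforget},
\[
\E|f_{n+1}-f_n|\le Ce^{-\gamma n}\,\E(U^2-1).
\]
The conditional density on one block is bounded in $L^2(\Prob_0)$, so \eqref{U} gives $\E(U^2-1)\le C\lambda$. The sum over $n_*\le n<N$ is at most $C\lambda e^{-L}\le Cr\lambda$. Together with \eqref{recent}, this proves the theorem.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:main}}
We need one estimate for short times and one for long times. Both allow $\lambda$ to be large in the present units. All three choices of $P$ satisfy $P_{ii}\ge1-q\lambda$. If $q\lambda\le1/4$, they also satisfy $P_{ij}\ge\lambda Q_{ij}/2$ for $i\ne j$. Both facts follow by expanding in powers of the nonnegative matrix $Q+qI$.

\begin{lemma}\label{lem:short}
If $r\lambda\le1$, then $\E|p_k-\pi(t_k)|\le Crt_k$.
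\end{lemma}
\begin{proof}
Suppose two joint laws of a state and an observation are at $L^1$ distance $d$. By the first inequality in \eqref{norm}, applied to their densities, the two posteriors differ by at most $2d$ in the mean, under either law.

Consider the static model, in which $X(t)\equiv X(0)$. Let $\overline\pi$ be its posterior at $t_k$, viewed as a function of $Z$. Its law of $(X(t_k),Z|_{[0,t_k]})$ is within $2qt_k$ of the true law. Hence $\E|\pi(t_k)-\overline\pi|\le4qt_k$. Up to a further error $4qt_k$, it suffices to bound the mean of $|p_k-\overline\pi|$ in the static model.

With integrals taken over the $l$th step, put
\[
v_l=\Big(\int s^{-2}\dd t\Big)^{-1},\qquad\overline Y_l=v_l\int s^{-2}\dd Z,\qquad\xi_l=Y_l-\overline Y_l .
\]
In the static model the $\overline Y_l$ are sufficient statistics, so $\overline\pi$ is also the posterior given $(Y_l,\xi_l)_{l\le k}$. In that model $\xi_l=\int(s/\lambda-v_l/s)\dd V$. It has variance at most $C(\kappa\lambda)^2v_l$, and it is uncorrelated with $\int s^{-1}\dd V$. Thus, given $X(0)$ and $\xi$, the $Y_l$ are independent with laws $\mathcal N(h_{X(0)}+\xi_l,v_l)$.

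Now consider a discrete model. It has a chain $(x_l)$ with initial law $\pi_0$ and transition matrix $P$, an independent $\xi$ with the same law as above, and conditionally independent observations $Y_l\sim\mathcal N(h_{x_l},s_l^2/\lambda)$. Its posterior for $x_k$ is $p_k$. The chain moves with probability at most $qt_k$. If it does not move, the two normal laws of $Y_l$ are at distance at most $C(|\xi_l|v_l^{-1/2}+\kappa\lambda)$, which has mean at most $C\kappa\lambda$. So the static and discrete laws of the final state and $(Y,\xi)$ are within $Crt_k$. The first paragraph completes the proof.
\end{proof}

\begin{lemma}\label{lem:track}
Put $R=\log(1/(r\lambda))$. There are $\eta,C>0$, depending only on $h$ and $K$, such that if $\lambda\ge\lambda_0$, $r\lambda\le\eta$ and $t_k\ge C(\lambda+R)$, then
\[
\E|p_k-e_{X(t_k)}|+\E|\pi(t_k)-e_{X(t_k)}|\le Cr(\lambda+R).
\]
\end{lemma}
\begin{proof}
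For a probability vector $p$ we have $|p-e_i|=2(1-p(i))$. With $\pi=\pi(t_k)$,
\[
\E[1-\pi_{X(t_k)}]=\E\Big[1-\sum_i\pi_i^2\Big]\le2\E[1-\max_i\pi_i]\le2\E[1-p_k(X(t_k))].
\]
So it suffices to bound the last expectation. We take $\eta$ small, which makes $R$ large.

\emph{Step 1: a reference path.} Divide the $k$ steps into consecutive groups, each of $d$ steps for some $m\le d<2m$. Call a group \emph{quiet} if $X$ does not jump during it. Set $x_l=X(t_l)$ at the endpoints of the groups, and keep $x$ constant in quiet groups. In any other group, join the endpoints $i,j$ by a path of largest $P$-probability, and call this probability $\Pi_{ij}$. Padding a simple path with holding steps shows that $\Pi_{ij}\ge2^{-2m}W^\lambda_{ij}$. On the other hand, $\|\lambda Q\|_{W^\lambda}\le m$ gives $(e^{d\lambda Q})_{ij}\le e^{2m^2}W^\lambda_{ij}$. Thus $(e^{d\lambda Q})_{ij}\le C\Pi_{ij}$. For a group that starts at $i$ and ends at the random state $j$, the Cauchy--Schwarz inequality gives
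\begin{equation}\label{rare}
\E\big[1_{\{\text{not quiet}\}}\Pi_{ij}^{-1/2}\big]\le(2mq\lambda)^{1/2}(Cm)^{1/2}\le Ce^{-R/2}.
\end{equation}

The vector $p_k$ is the normalized final marginal of the path weights
\[
w(y)=\pi_0(y_0)\prod_{l=1}^kP(y_{l-1},y_l)g_l(y_l),
\]
and $w(x)>0$ almost surely. Sort the paths with $y_k\ne x_k$ by the last index $k-n$ at which they agree with $x$. Replacing their last $n$ steps by those of $x$ shows that
\begin{equation}\label{sumS}
1-p_k(x_k)\le\sum_{n=1}^kS_n+S_\infty,\qquad
S_n=\sum_y\prod_{l=k-n+1}^k\frac{P(y_{l-1},y_l)g_l(y_l)}{P(x_{l-1},x_l)g_l(x_l)} .
\end{equation}
The sum in $S_n$ is over $(y_{k-n},\dots,y_k)$ with $y_{k-n}=x_{k-n}$ and $y_l\ne x_l$ for $l>k-n$. The term $S_\infty$ is the sum of $w(y)/w(x)$ over the paths that never agree with $x$.

\emph{Step 2: long disagreements.} Given $X$, the $Y_l$ are independent and Gaussian. Their means lie in $[\min h,\max h]$, and their variances are at most $e^{2\kappa\lambda}s_l^2/\lambda\le\frac32s_l^2/\lambda$. Also
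\[
\log\frac{g_l(j)}{g_l(i)}=\frac\lambda{s_l^2}(h_j-h_i)\Big(Y_l-\frac{h_i+h_j}2\Big).
\]
Put $c_1=\min_{i\ne j}(h_i-h_j)^2/(8K^2)$. For a suitable $C_1\ge c_1$, all $0<\theta\le1/2$ and all $j\ne x_l$, we obtain
\[
\E\big[(g_l(j)/g_l(x_l))^\theta\,\big|\,X\big]\le
\begin{cases}e^{-c_1\theta\lambda}&\text{in a quiet group},\\ e^{C_1\theta\lambda}&\text{otherwise}.\end{cases}
\]
Choose
\[
\theta=\min\Big\{\frac12,\frac{R}{16mC_1\lambda}\Big\},\qquad a=c_1\theta\lambda,\qquad b=\max_i\sum_jP_{ij}^\theta\le1+me^{-\theta R}.
\]
Subadditivity of $z\mapsto z^\theta$ gives
\[
\E[S_n^\theta\mid X]\le(be^{-a})^n\prod_{l=k-n+1}^k\chi_l\,P(x_{l-1},x_l)^{-\theta},
\]
where $\chi_l=1$ in quiet groups and $\chi_l=e^{R/(8m)}$ otherwise. Each factor in the product is at least one. We may therefore extend the product to the whole of each group that it meets, and there are at most $n$ such groups. By \eqref{rare}, given the path of $X$ up to the start of a group, the factor of that group has mean at most
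\[
(1-q\lambda)^{-m}+Ce^{R/4}e^{-R/2}\le1+Ce^{-R/4}.
\]
If $\theta=1/2$, then $a\ge c_1\lambda_0/2$ and $b\le1+me^{-R/2}$. Otherwise $a=c_1R/(16mC_1)$ and $b\le m+1$. In both cases, for small $\eta$, the number $a$ is bounded below and $b(1+Ce^{-R/4})\le e^{a/2}$. Hence $\E S_n^\theta\le e^{-an/2}$. In the same way $\E S_\infty^\theta\le m^2e^{-ak/2}$, because the initial states contribute $\sum_{i,j}\pi_0(i)^{1-\theta}\pi_0(j)^\theta\le m^2$.

Put $n_*=\lceil2R/a\rceil$. Then $(n_*+2m)\lambda\le C(\lambda+R)$, so we may assume $k\ge n_*+2m$. Since $\min\{1,z\}\le z^\theta$,
\begin{equation}\label{long}
\E\min\Big\{1,\sum_{n_*<n\le k}S_n+S_\infty\Big\}\le Ce^{-R}=Cr\lambda .
\end{equation}

\emph{Step 3: short disagreements.} Outside an event of probability at most $q\lambda(n_*+2m)$, the chain stays at one state $i$ during the last $n_*+2m$ steps. Then $x_l=i$ for $l\ge k-n_*$. Condition on such a path of $X$, and replace the variances of the last $n_*$ observations by $s_l^2/\lambda$. This changes their law by at most $C\kappa\lambda n_*$ in total variation. Each ratio $g_l(j)/g_l(i)$ now has mean one. So for $n\le n_*$, the mean of $S_n$ is at most $q\lambda(1-q\lambda)^{-n}$. This is at most $2q\lambda$, because $q\lambda n_*\le Ce^{-R}(1+R/\lambda_0)$ is small. Therefore
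\[
\E\min\Big\{1,\sum_{n\le n_*}S_n\Big\}\le Cr\lambda n_*\le Cr(\lambda+R).
\]
Combine this with \eqref{sumS} and \eqref{long}.
\end{proof}

We can now prove the theorem. In the present units its first bound is $Cr(\lambda+\min\{\lambda,1\}L)$. For $\lambda\le\lambda_0$, this is Theorem \ref{thm:fine}. For $r\lambda>\eta$ it is trivial, since the error is at most $2$. In the remaining case $R\le CL$ and $\min\{\lambda,1\}\ge\lambda_0$. Apply Lemma \ref{lem:track} when $t_k\ge C(\lambda+R)$, and Lemma \ref{lem:short} at earlier times. The second inequality in \eqref{main} holds because $\log(e+1/z)$ is decreasing and $z\log(e+1/z)$ is increasing.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:lower}}
Constants may now depend on the original rate matrix $Q$. Put $\eps=\sigma^2$, and redefine $L=\log(1/\eps)$. After rescaling, $s\equiv1$, the rate matrix is $\eps Q$, the final time is $t=t_k\ge1/\eps$, and the step satisfies $\eps\lambda\le\lambda_*$. The bound to be proved in (i) is $c\eps\min\{\lambda,1\}L$. Lemma \ref{lem:track}, with the auxiliary step $u/\lceil u\rceil$, shows that for small $\eps$,
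\begin{equation}\label{conc}
\E|\pi(u)-e_{X(u)}|\le C\eps L\qquad\text{for }u\ge1/(2\eps).
\end{equation}

\emph{Step 1: reflecting the bridges.} Additional samples can only help an estimator. For (i), we may therefore subdivide the steps and assume $\lambda\le1/(2\max\{1,\|Q\|\})$. This costs at most a constant factor in $\min\{\lambda,1\}$.

Let $T\in[\beta L,\beta L+1]$ be a multiple of $\lambda$, where $\beta>0$ is a small constant to be chosen, and put $u=t-T$. By \eqref{conc}, there is a state $i$ such that $|\pi(u)-e_i|\le\eps^{1/2}$ with probability at least $1/(2m)$. Condition on $\mathcal F_u$ in this event, and write $x=\pi(u)$. Choose $j\ne i$ with $Q_{ij}>0$. Subtracting a known drift from $Z$, we may assume $h_i=0$, and then $h_j\ne0$.

Let $\rho=xM_{u,t}$. By \eqref{KS}, the conditional density of the observations satisfies $|\rho|\ge x_ie^{-\eps qT}\ge1/2$. Under $\Prob_0$, the path of $Z$ on $[u,t]$ is its piecewise linear interpolation plus independent Brownian bridges. Let $\flat$ denote the operation of changing the sign of all these bridges. It preserves $\Prob_0$ and the samples. By the triangle inequality, the conditional mean error of any $\widehat p$ is at least
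\begin{equation}\label{twopoint}
\tfrac14\,\E_0|\nu(\rho)_j-\nu(\rho^\flat)_j| .
\end{equation}

\emph{Step 2: expansion in the rates.} Let $M(z)$ be the matrix $M_{u,t}$ formed with $zQ$, for $z\in\mathbb C$. Iterating \eqref{duhamel} gives a pathwise entire series $M(z)=\sum_nz^nM^{(n)}$. Its first term $M^{(0)}=G_{u,t}$ is unchanged by $\flat$. So is the matrix $A_{u,t}$ formed with $P=I+\lambda zQ$. Write $O(\delta)$ for a quantity whose $L^2(\Prob_0)$ norm is at most $Ce^{CT}\delta$. Lemma \ref{lem:strong} gives $M(z)=O(1)$ and $M(z)-M(z)^\flat=O(\lambda)$ on $|z|=1$. By Cauchy's formula, $M^{(n)}=O(1)$ and $M^{(n)}-M^{(n)\flat}=O(\lambda)$, uniformly in $n$.

Since $h_i=0$, we have $e_iM^{(0)}=e_i$ and $M^{(1)}_{ij}=Q_{ij}J$, where
\[
J=\int_0^T\Lambda_v\dd v,\qquad\Lambda_v=\exp\big(h_j(Z(t)-Z(t-v))-h_j^2v/2\big).
\]
Put $D=\rho-\rho^\flat$. From $\rho=xM(\eps)$ and $|x-e_i|\le\eps^{1/2}$, it follows that
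\[
\rho,\rho^\flat=e_i+O(\eps^{1/2}),\qquad D=O(\lambda\eps),\qquad D_j=\eps Q_{ij}(J-J^\flat)+O(\lambda\eps^{3/2}).
\]
Now use the identity
\[
\nu(\rho)_j-\nu(\rho^\flat)_j=\frac{D_j}{|\rho|}-\frac{\rho_j^\flat\,D\one}{|\rho||\rho^\flat|},
\]
the bounds $|\rho|,|\rho^\flat|\ge1/2$, and the Cauchy--Schwarz inequality. They give
\begin{equation}\label{expand}
\E_0|\nu(\rho)_j-\nu(\rho^\flat)_j|\ge\eps Q_{ij}\,\E_0|J-J^\flat|-C_2e^{C_2T}\lambda\eps^{3/2},
\end{equation}
where $C_2$ does not depend on $\beta$. Take $\beta=1/(4C_2)$, so that the last term is at most $C\lambda\eps^{5/4}$. By \eqref{twopoint} and \eqref{expand}, part (i) follows once we show that for large $T$,
\begin{equation}\label{J}
\E_0|J-J^\flat|\ge c\lambda T .
\end{equation}

\emph{Step 3: proof of \eqref{J}.} On the interval $[(l-1)\lambda,l\lambda]$, write $\Lambda_v=\overline\Lambda_ve^{h_jb_v}$. Here $\log\overline\Lambda$ is the linear interpolation of $\log\Lambda$, and $b$ is a Brownian bridge. This interval contributes
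\[
\zeta_l=2\int\overline\Lambda_v\sinh(h_jb_v)\dd v
\]
to $J-J^\flat$. Let $\mathcal S$ be the $\sigma$-field of the samples. Given $\mathcal S$, the $\zeta_l$ are independent and symmetric.

Let $g\sim\mathcal N(0,\lambda/4)$ be the value of $b$ at the midpoint. Given $g$, the variable $b_v$ is Gaussian with mean $g\phi(v)$, where $\phi$ is the tent function of height one on the interval. Hence $\E_0[\sinh(h_jb_v)\mid g]$ has the sign of $h_jg$, and its modulus is at least $|h_jg|\phi(v)$. Jensen's inequality, used first for the modulus and then for the exponential, gives
\[
\E_0\big[|\zeta_l|\,\big|\,\mathcal S\big]\ge2|h_j|\,\E_0|g|\int\overline\Lambda_v\phi(v)\dd v\ge c\lambda^{3/2}(\Lambda_{(l-1)\lambda}\Lambda_{l\lambda})^{1/2}.
\]
By Khintchine's inequality and the convexity of the Euclidean norm,
\[
\E_0|J-J^\flat|\ge c\,\E_0\Big(\sum_l\zeta_l^2\Big)^{1/2}\ge c\lambda\,\E_0\Sigma,\qquad
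\Sigma:=\Big(\lambda\sum_l\Lambda_{(l-1)\lambda}\Lambda_{l\lambda}\Big)^{1/2}.
\]

Let $\tau_y$ be the first time at which the exponential martingale $\Lambda$ reaches $y$, where $1\le y\le e^{h_j^2(T-3)/2}$. Under $\dd\widetilde\Prob=\Lambda_T\dd\Prob_0$, the process $\log\Lambda$ has drift $h_j^2/2$. Therefore
\[
\Prob_0(\tau_y\le T-3)=y^{-1}\,\widetilde\Prob(\tau_y\le T-3)\ge1/(2y).
\]
On this event, by the strong Markov property, $\Lambda\ge y/2$ throughout $[\tau_y,\tau_y+3]$ with conditional probability at least $c$. That interval contains at least $1/\lambda$ full steps, so in this case $\Sigma\ge y/2$. Thus $\Prob_0(\Sigma\ge y/2)\ge c/y$ over the stated range of $y$. Integrating in $y$ gives $\E_0\Sigma\ge c(T-3)$. This proves \eqref{J}, and with it (i).

\emph{Step 4: proof of (ii).} Return to the undivided step. We must prove the lower bound $c\eps(\lambda+\min\{\lambda,1\}L)$. For any fixed $C_3$, it follows from (i) when $\lambda\le C_3L$. So let $\lambda>C_3L\ge1$.

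For small $\sigma_*$ and $\lambda_*$, Lemma \ref{lem:track} applies at $t_{k-1}$. It gives a state $i$ with
\[
\Prob\big(X(t_{k-1})=i,\ p_{k-1}(i)\ge1/2\big)\ge1/(2m).
\]
Let $\delta$ be the smallest gap between the values of $h$, and let $\delta'=\max h-\min h$. Given this event, with probability at least $c\eps\lambda$, the chain jumps exactly once in the $k$th step, and does so within the final fraction $\delta/(4\delta')$ of the step. Independently, the noise in $Y_k$ has variance $1/\lambda\le1$, so its modulus is at most $\delta/4$ with probability at least $c$.

When all of this occurs, $|Y_k-h_i|\le\delta/2$, so $g_k$ is largest at $i$. Then $p_k(i)\ge p_k^-(i)\ge1/4$, while $X(t_k)\ne i$. Hence $\E|p_k-e_{X(t_k)}|\ge c\eps\lambda$, with $c$ independent of $C_3$. By \eqref{conc},
\[
\E|p_k-\pi(t_k)|\ge c\eps\lambda-C\eps L .
\]
Choosing $C_3$ large completes the proof.\hfill$\square$

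\end{document}
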